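# Arbitrary Gradient Explanations for Maximum-Margin Networks on Curved Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

What does perfect generalization tell us about the input gradient of a neural network? Bordt et al. constructed a curve on which a maximum-margin two-layer ReLU network has zero test error, while its gradient is tangent on about half of the data and orthogonal on the rest. We show that every pattern of alignment occurs on every sufficiently curved manifold of dimension at least two. Take any noiseless classification problem on such a manifold and any vector field with finitely many values. After an arbitrarily small change of the distribution, the maximum-margin classifier is unique and has zero test error, and its gradient is exactly a positive multiple of this field on all but an arbitrarily small fraction of the data. The manifold is not changed. A second, unrelated field can be prescribed for SmoothGrad, to any accuracy. For connected analytic manifolds of dimension at least two, the conclusion holds if and only if the manifold does not lie in a hyperplane.

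## 1 Introduction

Bordt, Upadhyay, Akata and von Luxburg [1] argue that a feature attribution is meaningful to humans to the extent that it lies in the tangent space $\mathcal T_x$ of the data manifold. Their Theorem 1 shows that generalization does not guarantee this. In each dimension $d>1$, it provides a manifold, a distribution and a maximum-margin network with zero test error whose gradient lies in $\mathcal T_x$ with probability above $0.49$, and in $\mathcal T_x^\perp$ with probability above $0.49$.

In that construction the gradient is constant on the data. The variation in alignment comes from a specially designed curve, and only one maximizer is examined. This leaves room for a positive result on other manifolds, on other tasks, or for other maximizers. We prove the following, stated informally.

> **Main result:** On a curved manifold, every noiseless classification problem is arbitrarily close to one whose unique maximum-margin classifier has any gradient field we choose.

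**To see where the difficulty lies**, note that we may choose neither the manifold nor the network. All data must lie on the given manifold, and margin maximization decides how the classifier extends off it. We nevertheless control both the tangent and the orthogonal part of the gradient.

**To prove the result**, we discard a small fraction of the data and add finitely many labelled points inside one arbitrarily small patch of the manifold (Sec. 4.1). For analytic manifolds, the geometric assumption is also necessary (Sec. 4.2). We then deduce that the gradient and SmoothGrad can have arbitrary, unrelated patterns of alignment (Sec. 5.1), recover the theorem of [1] in a stronger form (Sec. 5.2), and pass to finite samples and finite width (Sec. 5.3).

## 2 Related Work

**Gradients of trained networks.** The closest result is Theorem 1 of [1], whose method follows Shah et al. [2]. Both analyze a maximum-margin network on a specific distribution, using the framework of Chizat and Bach [3]. Melamed et al. [4] show that initialization leaves large orthogonal gradients when the data lie in a linear subspace. Haldar et al. [5] establish off-manifold vulnerability for clustered data. Srinivas et al. [6] identify alignment with robustness to small off-manifold noise, and Lunk et al. [7] characterize the classifiers selected by a variant of adversarial training. These works do not determine which gradient fields margin maximization can produce.

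**Manipulating explanations.** Anders et al. [8] change the orthogonal part of the gradient by choosing a new extension of a classifier off the manifold. Alberti [9] shows that every Borel vector field is a gradient outside a set of small Lebesgue measure. In both cases the function is chosen freely, whereas ours must be the unique output of a learning rule. Unlike [8], we preserve labels rather than logits, which also lets us prescribe the tangent part.

**Determining a model by its data.** Designing data for a target model is the subject of machine teaching [10]. Dual certificates are a standard way to prove that a two-layer network is optimal [3, 11, 12], and the link between network norm and second derivatives appears in [13]. Our certificate is supported near points where the decision boundary meets the hyperplane of a neuron. Carlini et al. [14] use such points, which they call dual points, for model extraction.

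**Geometric tools.** The strips in Lemma 2 are a variant of the Besicovitch–Perron construction in the binary form used by Keich [15]. Fefferman [16] exploited the fact that such strips overlap in one region and are disjoint in another. Lemma 1 is a smooth, local analogue of the classical nondegeneracy of general hyperplane sections of a variety. We prove the versions that we need.

## 3 Overview of our approach: Prescribing a maximum-margin classifier

### 3.1 Background

**Manifolds and distributions.** Throughout, $d\ge2$, and manifolds are $C^\infty$, without boundary, and embedded in $\mathbb R^d$. A manifold is *nowhere flat* if none of its nonempty open subsets lies in an affine hyperplane. A connected real-analytic manifold is nowhere flat unless it lies in a hyperplane. A distribution $\mathcal D$ on $\mathcal M\times\{-1,1\}$ is *noiseless* if the label is a Borel function $y(x)$. We write $P$ for the law of $x$.

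**Networks and margins.** We identify $\theta=(a,b)\in\mathbb R^{d+1}$ with the affine function $\theta(x)=\langle a,x\rangle+b=\langle\theta,\bar x\rangle$, where $\bar x=(x,1)$. Its zero set is $H_\theta$. As in [1], we consider
$$
\max_{\nu\in\mathcal P(\mathbb S^{d+1})}\ \inf_{(x,y)\in\operatorname{supp}\mathcal D}\ y\,f(\nu,x),
\qquad
f(\nu,x)=\mathbb E_{(w,\theta)\sim\nu}\;w\,\theta(x)_+ . \tag{1}
$$
A *finite network* is a function $F=\sum_jc_j(\theta_j)_+$. It is *reduced* if $\|\theta_j\|=1$, $c_j\ne0$, and the sets $H_j=H_{\theta_j}$ are distinct hyperplanes. We then write $\|F\|=\sum_j|c_j|$. The measure $\nu_F$ with mass $|c_j|/\|F\|$ at $(\operatorname{sign}c_j,\theta_j)/\sqrt2$ satisfies
$$
f(\nu_F,\cdot)=F/(2\|F\|). \tag{2}
$$

**Explanations.** The *fraction in tangent space* of $v\neq0$ is $\|\operatorname{proj}_{\mathcal T_x}v\|/\|v\|$ [1]. SmoothGrad [17] with noise level $\sigma>0$ is $\operatorname{SG}F(x)=\mathbb E\,\nabla F(x+\sigma Z)$, where $Z\sim\mathcal N(0,I_d)$. Gaussian integration by parts and Cauchy–Schwarz give
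$$
\|\operatorname{SG}F(x)\|\le\sigma^{-1}\big(\mathbb E\,F(x+\sigma Z)^2\big)^{1/2}. \tag{3}
$$

### 3.2 How can one small patch determine the classifier?

We first build a network with the desired labels and explanations, using only neurons whose hyperplanes cross the patch. We then add a grid of thin ridges, so that the decision boundary bends on each neuron's hyperplane at many points of the patch. This includes the neurons of the ridges themselves.

Near each bend we place three points with alternating labels. Fitting them requires a kink, and kinks cost norm. Curvature ensures that no other hyperplane passes through many bends, so the intended neurons are the cheapest way to supply all the kinks.

## 4 Results

### 4.1 On a curved manifold, generalization does not constrain the gradient

**Theorem 1 (Maximum-margin classifiers realize arbitrary gradient fields).** *Let $\mathcal M\subset\mathbb R^d$ be a manifold of dimension $2\le k\le d$, and let $U\subset\mathcal M$ be nonempty, open and nowhere flat. Let $\mathcal D$ be any noiseless distribution on $\mathcal M\times\{-1,1\}$. Let $V,W:\mathcal M\to\mathbb R^d$ be Borel maps, where $V$ takes finitely many values. Fix $\sigma>0$ and $\varepsilon\in(0,1)$.*

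*There is a noiseless distribution $\mathcal D'$ on $\mathcal M\times\{-1,1\}$, at total variation distance less than $\varepsilon$ from $\mathcal D$, with the following properties.*

*(a) All maximizers of (1) for $\mathcal D'$ define the same function $f^\star$ on $\mathbb R^d$. It is a finite network with positive margin. Its test error is zero on $\mathcal D'$ and less than $\varepsilon$ on $\mathcal D$.*

*(b) There is a constant $\lambda>0$ such that, under both $\mathcal D$ and $\mathcal D'$,*
$$
\mathbb P\Big(\nabla f^\star(x)=\lambda V(x)\quad\text{and}\quad\big\|\lambda^{-1}\operatorname{SG}f^\star(x)-W(x)\big\|<\varepsilon\Big)>1-\varepsilon .
$$

*Moreover, $\mathcal D'$ has the form*
$$
\mathcal D'=(1-\varepsilon/2)\,\mathcal D(\,\cdot\mid x\in E)+(\varepsilon/2)\operatorname{Unif}(S), \tag{4}
$$
*where $E\subset\mathcal M$ is compact, the event in (b) holds throughout $E$, and $S$ is a finite set of labelled points of $U$.*

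The proof is in Appendix A. The field $V$ need not be curl-free or related to the labels, and $P$ need not have a density.

The atoms in (4) are not essential. If $U\subset\operatorname{supp}P$, then (a) and (b) also hold for a distribution of the form used in [1]: remove a band around the decision boundary from $P$, and label the remaining points by the sign of the classifier.

### 4.2 For analytic manifolds, hyperplanes are the only obstruction

Call $\mathcal M$ *universal* if, for all $\mathcal D,V,W,\sigma,\varepsilon$ as above, some distribution on $\mathcal M\times\{-1,1\}$ within total variation distance $\varepsilon$ of $\mathcal D$ satisfies (a) and (b).

**Theorem 2 (Characterization of universal manifolds).** *A connected real-analytic manifold of dimension at least two is universal if and only if it does not lie in an affine hyperplane.*

The obstruction is a version of the representer theorem. The proof is in Appendix B.

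## 5 Consequences for gradient-based explanations

The proofs for this section are in Appendix C.

### 5.1 Every pattern of alignment occurs

**Corollary 1.** *Let $\mathcal M,U,\mathcal D,\sigma,\varepsilon$ be as in Theorem 1, with $k<d$. Let $\alpha_1,\alpha_2:\mathcal M\to[0,1]$ be Borel. Then $\mathcal D'$ can be chosen so that (a) holds and, with probability above $1-\varepsilon$, the fractions in tangent space of $\nabla f^\star(x)$ and $\operatorname{SG}f^\star(x)$ are within $\varepsilon$ of $\alpha_1(x)$ and $\alpha_2(x)$, respectively.*

On the round sphere $\mathbb S^2$, for example, the gradient can be nearly orthogonal on nearly all the data. It can also be nearly tangent while SmoothGrad is nearly orthogonal. The empirical advantage of SmoothGrad reported in [1] therefore cannot follow from generalization and margin maximization alone.

### 5.2 Any manifold suffices after a local deformation

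**Corollary 2.** *Let $\mathcal M$ be any manifold of dimension $k\ge1$, and let $\mathcal D,V,W,\sigma,\varepsilon$ be as in Theorem 1. There is a diffeomorphism of $\mathbb R^d$, equal to the identity outside an arbitrarily small ball, such that the image of $\mathcal M$ carries a distribution within total variation distance $\varepsilon$ of $\mathcal D$ that satisfies (a) and (b).*

*In particular, for all $1\le k<d$ and $p\in[0,1]$, some compact connected $k$-manifold carries a distribution whose unique maximum-margin classifier has zero test error and satisfies*
$$
\mathbb P\big(0\ne\nabla f^\star(x)\in\mathcal T_x\big)>p-\varepsilon,
\qquad
\mathbb P\big(0\ne\nabla f^\star(x)\in\mathcal T_x^\perp\big)>1-p-\varepsilon .
$$

The case $k=1$, $p=1/2$, $\varepsilon=0.01$ gives Theorem 1 of [1], now for every maximizer.

### 5.3 Finite samples and finite width give the same classifier

**Corollary 3.** *Draw $n$ independent examples from the distribution (4). With probability at least $1-|S|e^{-n\varepsilon/(2|S|)}$, the following hold.*

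1. *Every maximizer of the margin on the sample defines the function $f^\star$.*
2. *The same is true among networks of any fixed width at least that of $f^\star$, normalized by $\sum_j(w_j^2+\|\theta_j\|^2)=1$.*
3. *If the sample margins of $\nu_1,\nu_2,\dots$ tend to the maximum, their gradients $\mathbb E_{\nu_l}\,w\,a\,\mathbf 1[\theta(x)>0]$ tend to $\lambda V(x)$ for every $x\in E$.*

## 6 Conclusion

On a curved manifold, perfect generalization and global margin maximization are compatible with any gradient explanation. An alignment guarantee for (1) on such a manifold needs assumptions that exclude some arbitrarily small changes of the distribution.

The result is qualitative. We give no bounds on the margin, the width or the number of added points, and the labels of those points are chosen by the construction. We do not claim that gradient descent reaches the maximum margin. Whether curves can be treated without the deformation in Corollary 2 remains open.

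## A Proof of Theorem 1

### A.1 Generic hyperplane sections span their hyperplanes

Given a surface $\Sigma$, call $\theta=(a,b)$ *good* if $a\ne0$ and every arc of $H_\theta\cap\Sigma$ along which the intersection is transversal affinely spans $H_\theta$. A set is *residual* if it contains a countable intersection of dense open sets.

**Lemma 1.** *The set $U$ contains a nowhere flat surface $\Sigma$. For this surface, the good $\theta$ form a residual subset of $\mathbb R^{d+1}$.*

*Proof.* If $k=2$, take $\Sigma=U$. Otherwise consider, in a chart of $U$, the graphs of smooth maps $[0,1]^2\to\mathbb R^{k-2}$. For a fixed rational open rectangle, the maps whose graph over it contains $d+1$ affinely independent points form an open set in $C^\infty$. This set is also dense. Indeed, since $U$ is nowhere flat, we can move $d+1$ distinct points of a graph slightly, one at a time, until they are independent. Small multiples of fixed bump functions then adjust the graph to pass through them. Baire's theorem gives $\Sigma$.

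Fix a countable atlas of $\Sigma$. Let $X:[-1,1]^2\to\Sigma$ range over the parametrizations of parallelograms with rational vertices in these charts. Let $O_X$ be the open set of $\theta$ for which $\theta\circ X$ has positive derivative in the first variable, is negative on the left edge, and is positive on the right edge.

For $\theta\in O_X$ and $z\in[-1,1]$, there is exactly one zero with second coordinate $z$. Write this point in the form $\bar x$ and call it $Y(\theta,z)$. The map $Y$ is smooth. Put
$$
\mathcal L(\theta)=\operatorname{span}\{Y(\theta,z):z\in[-1,1]\}\subset\theta^\perp .
$$
Every transversal arc contains one of these curves, and $\dim\mathcal L$ is lower semicontinuous. It therefore suffices to show that $\{\dim\mathcal L=d\}$ is dense in each $O_X$.

Suppose not. Then $\dim\mathcal L$ is constant and less than $d$ on some open ball $O$. Over $O$, the spaces $\mathcal L^\perp$ form a smooth bundle of rank at least two. Let $\partial_i$ denote differentiation in the $i$-th coordinate of $\theta$. Differentiating $\langle\theta,Y\rangle=0$ gives
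$$
\partial_iY=-Y_i\,u,\qquad u=\bar X'/\langle\theta,\bar X'\rangle ,
$$
where $\bar X'$ is the derivative of $\bar X$ in its first variable, evaluated at the zero. Every smooth section $\eta(\theta)$ of $\mathcal L^\perp$ therefore satisfies
$$
\langle\partial_i\eta,Y\rangle=Y_i\,\langle\eta,u\rangle\qquad\text{for all }i. \tag{5}
$$
Thus $\langle\eta,u(\theta,z)\rangle$ is an eigenvalue of the matrix with rows $\partial_i\eta(\theta)$. It is continuous in $z$, so it does not depend on $z$.

Let $K(\theta)=\mathcal L(\theta)^\perp\cap u(\theta,0)^\perp$. Since $\theta\in\mathcal L^\perp$ and $\langle\theta,u\rangle=1$, this is a smooth bundle of positive rank. Let $\eta$ be a section of $K$. By (5), each $\partial_i\eta$ is a section of $\mathcal L^\perp$. Applying (5) to it gives
$$
\langle\partial_j\partial_i\eta,Y\rangle=Y_j\psi_i,\qquad\psi_i=\langle\partial_i\eta,u\rangle ,
$$
with $\psi_i$ independent of $z$. Symmetry of second derivatives and $Y_{d+1}=1$ imply $\psi_i=Y_i\psi_{d+1}$. Because $Y$ is not constant in $z$, all $\psi_i$ vanish.

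Derivatives of sections of $K$ are therefore sections of $K$, which means that $K$ is a constant subspace on $O$. A fixed nonzero $\eta\in K$ then vanishes on all the curves $Y(\theta,\cdot)$ with $\theta\in O$. As the bias of $\theta$ varies, these curves sweep out an open subset of $\Sigma$. This contradicts nowhere flatness. ∎

We now fix coordinates for the rest of the proof. The Kuratowski–Ulam theorem says that a residual subset of $\mathbb R^d\times\mathbb R$ has residual sections over a residual subset of $\mathbb R^d$. We can thus choose linear functions $s,t$ on $\mathbb R^d$ that are local coordinates at some point of $\Sigma$, such that $s-c$ and $t-c$ are good for a residual set of $c\in\mathbb R$.

Shrink $\Sigma$ so that $(s,t)$ maps it diffeomorphically onto a bounded open rectangle, and the inverse $x(s,t)$ has bounded first derivatives. Good vectors remain good. Choose coordinate values $s_-<s_+$ and $t_-<t_+$ such that the four hyperplanes $\{s=s_\pm\}$ and $\{t=t_\pm\}$ are $P$-null. Define
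$$
q_{\alpha\beta}=x(s_\alpha,t_\beta)\quad(\alpha,\beta=\pm1),\qquad h=s-s_+,
$$
$$
\Omega=\{\theta:\ t\mapsto\theta(x(s_+,t))\text{ has a simple zero}\}.
$$
The set $\Omega$ is open and contains $t-t_\pm$. It is invariant under nonzero scaling and under adding multiples of $h$.

### A.2 Half-spaces through the patch represent simple functions exactly

For $\kappa>0$, a *$\kappa$-combination* is a finite linear combination of indicators of planar strips $\{b<Y-mX<b'\}$ with $|m|<\kappa$.

**Lemma 2.** *Let $Q=\{X>b_1,\,Y>b_2\}$, let $K\subset\mathbb R^2$ be a square, and let $\kappa>0$. There are $\kappa$-combinations that differ from $\mathbf 1_Q$ on subsets of $K$ of arbitrarily small area.*

*Proof.* For $r\in\mathbb N$ put $m_i=-1+2i/r$ and $\ell_i(X)=1-m_iX$. Let $G_r$ be the sum of the indicators of the $2^r$ strips
$$
0<Y-\sum_{i=1}^r\omega_i2^{-i}\ell_i(X)<2^{-r-1},\qquad\omega\in\{0,1\}^r .
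$$
Their slopes have absolute value less than one. Over $|X|\le1$ they lie in $B_0=[-1,1]\times[0,2]$.

For $0\le X\le1/2$, the numbers $\ell_i(X)$ are nonincreasing in $i$ and at least $1/2$. If two strings first differ at $i$, the corresponding lower edges are separated by at least
$$
2^{-i}\ell_i-\sum_{j>i}2^{-j}\ell_j\ \ge\ 2^{-r}\ell_i\ \ge\ 2^{-r-1}.
$$
The strips are therefore disjoint there, and $G_r=1$ on a subset of $B_0$ of area $1/4=\operatorname{area}(B_0)/16$.

For $|X|>1$, choose $i$ with $m_{i-1}<1/X\le m_i$. Then $|\ell_j(X)|\le2|X|(j-i+1)/r$ for $j\ge i$, so $\sum_{j\ge i}2^{-j}|\ell_j(X)|\le8|X|2^{-i}/r$. Grouping strings by their first $i-1$ digits shows that the union of the strips has vertical length at most
$$
4|X|/r+2^{i-r-2}
$$
over $X$. For fixed $X$ this tends to zero, because $r-i\to\infty$. By dominated convergence, the area of $\{G_r\neq0\}\setminus B_0$ in any bounded set tends to zero.

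Now rescale. For every axis-parallel rectangle $B$ with height-to-width ratio below $\kappa$, we obtain $\kappa$-combinations that equal one on at least a sixteenth of $B$ and are nonzero on an arbitrarily small part of $K\setminus B$.

Let $e$ be the infimum of $\operatorname{area}(K\cap\{G\ne\mathbf 1_Q\})$ over $\kappa$-combinations $G$. For any $G$, the residual $\mathbf 1_Q-G$ is constant on the cells of a finite line arrangement. Finitely many disjoint rectangles as above, on each of which the residual is a nonzero constant, thus cover at least half of the error set in $K$. Adding the corresponding multiples of their combinations corrects at least $1/32$ of the error set and creates arbitrarily little new error. Hence $e\le\frac{31}{32}e$, so $e=0$. ∎

**Lemma 3.** *Every Borel function $\mathbb R^d\to\mathbb R$ with finitely many values agrees, outside a set of arbitrarily small $P$-measure, with a finite sum $\sum_rc_r\mathbf 1[\theta_r(x)>0]$, where $\theta_r\in\Omega$ and $P(H_{\theta_r})=0$.*

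*Proof.* Put $z=\bar x/h(x)$, which is defined almost surely. A *slab* is an event $\{b<\langle\theta,z\rangle<b'\}$ with $\theta\in\Omega$, whose two endpoints are attained with probability zero. Let $\mathcal A$ consist of the functions that agree with linear combinations of slab indicators outside sets of arbitrarily small measure. It is a vector space, it is closed under this kind of approximation, and it contains $1$.

Fix $\theta\in\Omega$ and any $\eta\in\mathbb R^{d+1}$, and put $\pi=(\langle\eta,z\rangle,\langle\theta,z\rangle)$. We claim that $\mathbf 1_Q(\pi)\in\mathcal A$ for every quadrant $Q$ as in Lemma 2.

Choose $\kappa$ so that $\theta-m\eta\in\Omega$ for $|m|<\kappa$. Let $\xi$ be uniform on $(0,\rho)^2$ and independent of $x$. For small $\rho$, we have $\mathbf 1_Q(\pi-\xi)=\mathbf 1_Q(\pi)$ with probability close to one. Fix such a $\rho$, and a square $K$ that contains $\pi-\xi$ with probability close to one. The density of $\pi-\xi$ is at most $\rho^{-2}$. Lemma 2 thus gives $G$ with $G(\pi-\xi)=\mathbf 1_Q(\pi)$ with probability close to one. For almost every $\xi$, the translated strips have null boundaries and so define slabs. Fixing a suitable $\xi$ proves the claim.

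The product of a slab indicator and $\mathbf 1[\langle\eta,z\rangle>b]$ is almost surely a difference of two such quadrant indicators. So $\mathcal A$ is closed under multiplication by $\mathbf 1[\langle\eta,z\rangle>b]$. It therefore contains the indicators of all half-open boxes in $z$ and, by approximation, all Borel functions of $z$ with finitely many values.

Since $\bar x=z/z_{d+1}$, this includes the given function multiplied by $\operatorname{sign}h(x)$. To finish, multiply its representation by $\operatorname{sign}h(x)$ and use the almost sure identity
$$
\operatorname{sign}h(x)\cdot\mathbf 1[b<\langle\theta,z\rangle<b']=\mathbf 1[(\theta-bh)(x)>0]-\mathbf 1[(\theta-b'h)(x)>0].
$$
Both $\theta-bh$ and $\theta-b'h$ belong to $\Omega$ and have null hyperplanes. ∎

### A.3 A network with the prescribed explanations

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are a compact $E\subset\mathcal M$ with $P(E)>1-\varepsilon$ and a reduced network $g$, whose neurons are good and belong to $\Omega$, such that:*

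1. *$E$ misses the hyperplanes of $g$ and the hyperplanes $\{s=s_\pm\}$, $\{t=t_\pm\}$.*
2. *On $E$ we have $yg\ge1$, $\nabla g=V$ and $\|\operatorname{SG}g-W\|\le\varepsilon/2$.*
3. *No $q_{\alpha\beta}$ lies on a hyperplane of $g$, and $|g(q_{\alpha\beta})-\alpha\beta|<1/2$.*

*Proof.* Start with a compact set $E$ of measure close to one that misses the four null hyperplanes. We shrink $E$ finitely often. By inner regularity, each step can keep $E$ compact and lose arbitrarily little mass.

A *block* is a sum $\sum_rc_r(\theta_r)_+$ with distinct $\theta_r\in\Omega$ and $\sum_rc_r=0$, such that at each point of $E$ all the $\theta_r$ have the same strict sign. We build $g$ from blocks.

**Step 1: Labels and gradient.** Put $G(x)=(V(x),By(x))$, with $B$ so large that $y(x)\langle G(x),\bar x\rangle\ge1$ on $E$. Apply Lemma 3 to each coordinate of $G$. After shrinking $E$,
$$
G(x)=\sum_r\eta_r\mathbf 1[\theta_r(x)>0]\qquad\text{on }E,
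$$
where $\eta_r\ne0$ and each $\theta_r\in\Omega$ has no zero on $E$. For small $\delta>0$,
$$
g_1=\sum_r\delta^{-1}\big[(\theta_r+\delta\eta_r)_+-(\theta_r)_+\big]
$$
is a sum of blocks. Near each $x\in E$ it equals the affine function with coefficient vector $G(x)$. Hence $yg_1\ge1$ and $\nabla g_1=V$ on $E$.

**Step 2: SmoothGrad.** Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$, and put
$$
\Omega_0=\{\theta=(a,b)\in\Omega:\ \|a\|=1,\ P(H_\theta)=0\}.
$$
The span of $\{\varphi\circ\theta:\theta\in\Omega_0\}$ is dense in $C^1$ of any closed ball. To see this, note that its closure contains $\varphi\circ\theta$ for all $\theta\in\Omega$ with $\|a\|=1$. Differentiating in $b$ shows that it contains $(p\varphi)\circ\theta$ for every univariate polynomial $p$. Since $\varphi>0$, polynomial approximation gives all powers $\langle a,x\rangle^j$, for $a$ in an open subset of the sphere. These powers span the polynomials.

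After shrinking $E$, the field $W-\operatorname{SG}g_1$ is within $\varepsilon/8$ on $E$ of a field with finitely many values. By the argument of Step 1 and mollification, after shrinking $E$ again, this field is the gradient on $E$ of a smooth function. Some finite sum $\sum_re_r\,\varphi\circ\theta_r$ with $\theta_r\in\Omega_0$ thus has gradient within $\varepsilon/4$ of $W-\operatorname{SG}g_1$ on $E$. Shrink $E$ to miss these hyperplanes.

The hat function
$$
\Lambda_\delta(u)=\delta^{-2}\big[(u+\delta)_+-2u_++(u-\delta)_+\big]
$$
is nonnegative, has integral one, and is supported on $[-\delta,\delta]$. As $\delta\to0$, we have $\operatorname{SG}(\Lambda_\delta\circ\theta_r)\to\nabla(\varphi\circ\theta_r)$ uniformly. For small $\delta$, each $\Lambda_\delta\circ\theta_r$ is a block that vanishes near $E$. Keeping $g_1$ fixed, we obtain $g_2=g_1+\sum_re_r\Lambda_\delta\circ\theta_r$ with $\|\operatorname{SG}g_2-W\|\le\varepsilon/3$ on $E$.

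**Step 3: The four points.** For small $\rho\ne0$, the function $\theta_{\alpha\beta}=t-t_\beta+\rho(s-s_\alpha)$ belongs to $\Omega$ and vanishes at $q_{\alpha\beta}$, but not at the other three points. Its hyperplanes for different $\rho$ intersect only in a null set, so we can choose $\rho$ to make all four hyperplanes null. Shrink $E$ to miss them. Keeping $g_2$ fixed, add the blocks
$$
\big(\alpha\beta-g_2(q_{\alpha\beta})\big)\,\delta\,\Lambda_\delta\circ\theta_{\alpha\beta}
$$
with a new small $\delta$. This sets the four values to $\alpha\beta$ and changes nothing near $E$. By (3), the effect on SmoothGrad is arbitrarily small.

**Step 4: Generic position.** In each block, replace every $\theta_r$ by $\theta_r+\xi$, using a separate small vector $\xi$ for each block. The signs on $E$ are preserved and $\sum_rc_r=0$, so the network is unchanged near $E$. The four values, and SmoothGrad on $E$, change arbitrarily little. By Lemma 1, for a residual set of choices all neurons are good, pairwise non-proportional, and nonzero at the four points. Normalizing the neurons gives $g$. ∎

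### A.4 Making the decision boundary bend at every neuron

Let $F=\sum_jc_j(\theta_j)_+$ be reduced, with $\theta_j=(a_j,b_j)$. Near a point that lies on $H_j$ and on no other $H_i$, we can write
$$
F=\tfrac{c_j}{2}|\theta_j|+A
$$
with $A$ affine. Such a point $p\in\Sigma$ is a *corner* of neuron $j$ if $F(p)=0$ and $(\theta_j,A)$ are local coordinates on $\Sigma$ at $p$. Let $v_p$ be the tangent vector to $\Sigma$ with $\langle a_j,v_p\rangle=1$ and $\langle\nabla A,v_p\rangle=0$.

**Lemma 5.** *Let $E$ be as in Lemma 4. There are a reduced network $F$ with at least two neurons, an integer $N$, and a set $C_j$ of $N$ corners for each neuron, such that:*

1. *$E$ misses the hyperplanes of $F$. On $E$ we have $yF\ge1/2$, $\nabla F=V$ and $\|\operatorname{SG}F-W\|<\varepsilon$.*
2. *Each $C_j$ affinely spans $H_j$.*
3. *With $C=\bigcup_jC_j$, every hyperplane $H$ other than the $H_j$ satisfies $\sum_{p\in C\cap H}\|v_p\|<N$.*

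*Proof.* Let $g$ have $m_0$ neurons, and put $L=3+\sup_\Sigma|g|$. Choose disjoint open intervals $I_\pm\ni s_\pm$ and disjoint open intervals $J_\pm\ni t_\pm$, so small that the following hold.

- The set $s(E)$ misses $I_\pm$, and $t(E)$ misses $J_\pm$.
- On $x(I_\alpha\times J_\beta)$, no neuron of $g$ vanishes and $|g-\alpha\beta|<1/2$.
- Each hyperplane $H_j$ of $g$ contains a smooth curve $z_j(s)\in\Sigma$, parametrized by the coordinate $s\in I_+$. Along it, $t$ stays outside $J_\pm$ and $|\partial_t\theta_j|$ is bounded away from zero.

The last condition follows from $\theta_j\in\Omega$, the implicit function theorem, and $\theta_j(q_{+\beta})\ne0$.

**The grid.** Let $N\ge d$, to be fixed below. Choose levels $s_1<\dots<s_{2N}$, with $N$ in each of $I_\pm$, and levels $t_1<\dots<t_{2N}$, with $N$ in each of $J_\pm$. We require that any $d$ points be affinely independent within each of the sets
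$$
\{x(s_i,t_l)\}_l,\qquad\{x(s_i,t_l)\}_i,\qquad\{z_j(s_i):s_i\in I_+\}.
$$
We also require that $z_j(s_i)$ lie on no other hyperplane of $g$.

Each of these finitely many conditions is open and dense in the levels. For density, first perturb the relevant row or column to a good one; the $H_j$ are already good. Then move the points one at a time, using that no transversal arc of a good section lies in a proper affine subspace of its hyperplane.

Take $\delta>0$, offsets $\tau_1,\dots,\tau_{2N}\in(-1/8,1/8)$, and $\tau_0=0$. Let $\Phi$ be the piecewise linear function, constant beyond its extreme knots, with the following knots and values.

| knot | $s_i-2\delta$ | $s_i-\delta$ | $s_i+\delta$ | $s_i+2\delta$ |
|---|---|---|---|---|
| value | $\tau_{i-1}$ | $\tau_i-L$ | $\tau_i+L$ | $\tau_i$ |

Define $\Psi$ in the same way from the levels $t_l$ and offsets $\tau'_l$, and put
$$
F=g+\Phi(s)+\Psi(t).
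$$
Take $\delta$ so small that the windows of radius $2\delta$ around the levels are disjoint and lie in their intervals. Choose it from the residual set for which all knot hyperplanes are good. Each knot contributes one neuron with nonzero coefficient. Its hyperplane meets one of the sets $x(I_\alpha\times J_\beta)$, so it is not a hyperplane of $g$. Thus $F$ is reduced after normalization.

Near $E$, the added terms are locally constant, with sum less than $1/4$ in absolute value. By (3), their SmoothGrad tends to zero uniformly as $\delta$ and the offsets tend to zero. This gives assertion 1.

We now find corners, for all small $\delta$ and uniformly in the offsets.

**Case 1: A neuron of $g$.** Let $s_i\in I_+$. Along $z_j(s)$ with $|s-s_i|\le\delta$, the term $\Psi$ is constant and
$$
F=L(s-s_i)/\delta+(g+\tau_i+\Psi),\qquad|g+\tau_i+\Psi|<L .
$$
So $F$ has a zero $p$ in the interior of this arc. For small $\delta$, it lies on no other hyperplane. At $p$ we have $(\delta/L)\,dA=ds+O(\delta)$. Hence $p$ is a corner, and $v_p=\partial_tx/\partial_t\theta_j+O(\delta)$. This gives $N$ corners.

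**Case 2: A knot $s^*\in I_\alpha$ of $\Phi$.** Choose $\beta$ with $\alpha\beta=1$ if the knot has value $\tau_i-L$, and with $\alpha\beta=-1$ otherwise. Then $|g+\Phi(s^*)|<L-3/8$ on $x(I_\alpha\times J_\beta)$.

For each of the $N$ levels $t_l\in J_\beta$, the function $t\mapsto F(x(s^*,t))$ changes sign on $[t_l-\delta,t_l+\delta]$. For small $\delta$ it is strictly increasing there. Its zero $p$ lies on no other hyperplane. Since $A$ contains the mean of the two slopes of $\Phi$ at $s^*$,
$$
\partial_tA=L/\delta+O(1),\qquad|\partial_sA|\le(L+1/4)/(2\delta)+O(1).
$$
Thus $p$ is a corner, and $|\partial_sA|\le\partial_tA$ for small $\delta$. The vector $v_p$ equals $\partial_sx-(\partial_sA/\partial_tA)\,\partial_tx$ multiplied by the norm of the coefficient vector of $s-s^*$. The knots of $\Psi$ are treated symmetrically.

In both cases, once $\delta$ is small, $\|v_p\|\le R$ for a constant $R$ that depends only on $g$, the chart and the intervals. In particular, $R$ does not depend on $N$. We may therefore fix, before choosing the levels and $\delta$, an integer $N\geq d$ with
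$$
N>R(d-1)(m_0+2+8d). \tag{6}
$$
As $\delta\to0$, the corners converge to the grid points or to the points $z_j(s_i)$. For small $\delta$, any $d$ corners of one neuron are therefore affinely independent. This gives assertion 2.

**Choosing the offsets.** Fix $\delta$. Let group $i$ consist of the at most four knots of $\Phi$ whose value involves $\tau_i$, for $i\ge1$. Only the first knot belongs to no group. With $\tau'$ fixed, a corner from group $i$ depends only on $\tau_i$. It moves continuously and strictly monotonically along its row as $\tau_i$ varies.

Consider corners $p_1,\dots,p_{d+1}$ from distinct groups. Suppose $p_1,\dots,p_r$ are affinely independent, where $r\le d$. Their affine span has dimension at most $d-1$ and contains $p_1$, which is not on the hyperplane of $p_{r+1}$. So the span does not contain that hyperplane. Since the hyperplane is good, an arbitrarily small change of one offset moves $p_{r+1}$ off the span and leaves $p_1,\dots,p_r$ fixed.

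Affine independence of these $d+1$ corners is thus an open and dense condition on $(\tau,\tau')$. The same holds for the groups of $\Psi$. Choose small offsets that satisfy all these conditions.

A hyperplane $H$ now contains corners from at most $d$ groups of $\Phi$ and $d$ groups of $\Psi$, and hence from at most $m_0+2+8d$ neurons. If $H$ is none of the $H_j$, it contains at most $d-1$ corners of each. Assertion 3 follows from (6). ∎

### A.5 The corners determine the maximum-margin classifier

**Lemma 6.** *Let $F$ be as in Lemma 5, and put $\lambda=1/(2\|F\|)$ and $\varsigma_j=\operatorname{sign}c_j$. For every sufficiently small $\gamma>0$, there is a finite set $S\subset\Sigma$ on which $|F|=\gamma$, with the following property. If $\nu\in\mathcal P(\mathbb S^{d+1})$ satisfies*
$$
\operatorname{sign}F(x)\cdot f(\nu,x)\ge\lambda\gamma\qquad\text{for all }x\in S, \tag{7}
$$
*then $\nu$ is supported on the points $(\varsigma_j,\pm\theta_j)/\sqrt2$, and $f(\nu,\cdot)=\lambda F$ on $\mathbb R^d$.*

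*Proof.* Constants in this proof may depend on $F$ and its corners, but not on $\gamma$. Put $r_j=4\gamma/|c_j|$. For $p\in C_j$, define three points of $\Sigma$ by their local coordinates $(\theta_j,A)$:
$$
p^0:\ (0,-\varsigma_j\gamma),\qquad p^\pm:\ (\pm r_j,-\varsigma_j\gamma).
$$
They satisfy
$$
F(p^0)=-\varsigma_j\gamma,\qquad F(p^\pm)=\varsigma_j\gamma,\qquad p^\pm=p^0\pm r_jv_p+O(\gamma^2). \tag{8}
$$
Let $S$ consist of all these points. They are distinct for small $\gamma$.

**The certificate.** Write $[x]$ for the unit mass at $x$. By (8), the integral of $\bar x$ against $r_j^{-1}([p^+]+[p^-]-2[p^0])$ is $O(\gamma)$. The corners affinely span $\mathbb R^d$, so we can fix $d+1$ affinely independent ones. On their points $p^0$ there is a signed measure $\rho_j$ of total variation $O(\gamma)$ such that
$$
\mu_j=\frac1{Nr_j}\sum_{p\in C_j}\big([p^+]+[p^-]-2[p^0]\big)-\rho_j
$$
annihilates all affine functions. The function $Q_j(\theta)=\int\theta(x)_+\,d\mu_j(x)$ is then even and positively homogeneous.

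Define
$$
T_j(\theta)=\frac1N\sum_{p\in C_j}\Big(|\langle a,v_p\rangle|-\frac{|\theta(p^0)|}{r_j}\Big)_+,\qquad D_j=Q_j-T_j .
$$
The identity $(u+v)_++(u-v)_+-2u_+=(|v|-|u|)_+$ gives
$$
D_j(\theta)=\frac1{Nr_j}\sum_{p\in C_j}\sum_\pm\Big[\theta(p^\pm)_+-\theta(p^0\pm r_jv_p)_+\Big]-\int\theta_+\,d\rho_j .
$$
We claim that, uniformly over unit vectors $\theta$ and all $i,j$,
$$
D_j(\theta)=O(\gamma),\qquad D_j(\theta)-D_j(\theta_i)=O(\|\theta-\theta_i\|). \tag{9}
$$
The first bound follows from (8). For the second, consider the two points in one bracket. If $i=j$, then $\theta_i$ takes the same value $\pm r_j$ at both. If $i\ne j$, both values are close to $\theta_i(p)\ne0$. For a small constant $c>0$, these signs persist whenever $\|\theta-\theta_i\|\le c\gamma$. On that ball each bracket is linear in $\theta$ with coefficients $O(\gamma^2)$, so $D_j$ is $O(\gamma)$-Lipschitz. Outside that ball, the second bound follows from the first.

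For small $\gamma$, we have $T_i(\theta_i)=1$, while each $T_j$ with $j\ne i$ vanishes on a fixed neighborhood of $\theta_i$. The matrix $(Q_j(\theta_i))_{i,j}$ is therefore $I+O(\gamma)$. Choose coefficients $\beta_j=\varsigma_j+O(\gamma)$ such that
$$
\mu=\sum_j\beta_j\mu_j,\qquad Q=\sum_j\beta_jQ_j
$$
satisfy $Q(\theta_i)=\varsigma_i$ for every $i$. The main masses of $\mu$ have order $1/\gamma$, while the corrections are $O(\gamma)$. By (8), $\mu$ has nonzero mass with the sign of $F$ at every point of $S$.

We next show that, for small $\gamma$,
$$
|Q(\theta)|<1\qquad\text{for all unit vectors }\theta\notin\{\pm\theta_j\}_j. \tag{10}
$$

**Case 1: Near a neuron.** Put $\Delta=\|\theta-\theta_i\|$. The points $p^0$ with $p\in C_i$ lie in $H_i$ and converge to a set that spans $H_i$. Hence $\max_{p\in C_i}|\theta(p^0)|\ge c'\Delta$ for small $\Delta$ and $\gamma$, with a constant $c'>0$. It follows that
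$$
0\le T_i(\theta)\le1+O(\Delta)-N^{-1}\min(1,c'\Delta/r_i).
$$
By (9), $\varsigma_iQ(\theta)=1+|\beta_i|(T_i(\theta)-1)+O(\Delta)$. Since $1/2\le|\beta_i|\le3/2$,
$$
-\tfrac12-O(\Delta)\ \le\ \varsigma_iQ(\theta)\ \le\ 1+O(\Delta)-\tfrac1{2N}\min(1,c'\Delta/r_i).
$$
There is thus a fixed $\Delta_0>0$ such that (10) holds for $0<\Delta\le\Delta_0$ and all small $\gamma$. Evenness covers the neighborhood of $-\theta_i$.

**Case 2: Away from all neurons.** Suppose that (10) fails along a sequence $\gamma\to0$, at unit vectors with distance at least $\Delta_0$ from every $\pm\theta_j$. Pass to a subsequence along which they converge to some $\theta^*$. In each $T_j$, the terms with $\theta^*(p)\ne0$ eventually vanish. Therefore
$$
\limsup|Q(\theta)|\le\frac1N\sum_{p\in C:\ \theta^*(p)=0}\|v_p\|<1,
$$
by assertion 3 of Lemma 5. (The sum is empty if $\theta^*$ is constant.) This contradiction proves (10).

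**Optimality and uniqueness.** The signs of $\mu$ give
$$
\gamma\,|\mu|(S)=\int F\,d\mu=\sum_jc_jQ(\theta_j)=\|F\|.
$$
If $\nu$ satisfies (7), then
$$
\frac12=\lambda\gamma\,|\mu|(S)\le\int f(\nu,x)\,d\mu(x)=\int w\,Q(\theta)\,d\nu\le\int|w|\,\|\theta\|\,d\nu\le\frac12 .
$$
Equality holds throughout. The first inequality being tight gives $f(\nu,\cdot)=\lambda F$ on $S$. The other two, together with (10), give the claimed support of $\nu$.

Since $(-\theta)_+=\theta_+-\theta$, we can now write
$$
f(\nu,\cdot)-\lambda F=\sum_ie_i(\theta_i)_++\ell
$$
with $\ell$ affine. This function vanishes on $S$. Integrating against each $\mu_j$ gives $\sum_ie_iQ_j(\theta_i)=0$, so all $e_i$ vanish. Finally, $\ell=0$ because $S$ affinely spans $\mathbb R^d$. ∎

### A.6 Completing the proof

Apply Lemmas 4–6 with $\varepsilon/2$ in place of $\varepsilon$, and with $\gamma<1/2$. Label $S$ by $\operatorname{sign}F$ and define $\mathcal D'$ by (4). The sets $S$ and $E$ are disjoint, so $\mathcal D'$ is noiseless. Both $\mathcal D$ and $\mathcal D'$ dominate $(1-\varepsilon/2)$ times the restriction of $\mathcal D$ to $E$. Their total variation distance is thus at most $1-(1-\varepsilon/2)P(E)<\varepsilon$.

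On the support of $\mathcal D'$ we have $yF\ge\gamma$, with equality on $S$. By (2), $\nu_F$ has margin $\lambda\gamma>0$. Any $\nu$ with at least this margin satisfies (7), so it defines the function $\lambda F$. Hence $\nu_F$ is a maximizer, and every maximizer defines $f^\star=\lambda F$. Assertion 1 of Lemma 5 gives the rest of (a) and (b). ∎

For the variant in Sec. 4.1, suppose that $U\subset\operatorname{supp}P$. Condition $P$ on $\{|F|\ge\gamma\}$ and label by $\operatorname{sign}F$. Varying the coordinate $A$ shows that each $x\in S$ is a limit of points of $\Sigma$ at which $\operatorname{sign}F(x)\cdot F>\gamma$. The new support therefore contains the labelled set $S$. The new distribution also dominates the restriction of $\mathcal D$ to $E$, so the same argument applies.

## B Proof of Theorem 2

If $\mathcal M$ lies in no hyperplane, it is nowhere flat by the identity theorem. Theorem 1 then applies with $U=\mathcal M$.

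Conversely, suppose that $\langle u,x\rangle+\beta=0$ on $\mathcal M$, where $\|u\|=1$ and, without loss of generality, $\beta\ge0$. Let $\nu$ be a maximizer with positive margin for any distribution on $\mathcal M\times\{-1,1\}$. Let $\Pi$ be the orthogonal projection onto $(u,\beta)^\perp$, so that $\Pi\theta$ and $\theta$ agree on $\mathcal M$. Put
$$
Z=\int\big(w^2+\|\Pi\theta\|^2\big)\,d\nu\in(0,1].
$$
Reweight $\nu$ by $(w^2+\|\Pi\theta\|^2)/Z$ and map $(w,\theta)$ to the normalization of $(w,\Pi\theta)$. The resulting probability measure defines the function $f(\nu,\cdot)/Z$ on $\mathcal M$. Optimality forces $Z=1$, so $\langle a,u\rangle+\beta b=0$ for $\nu$-almost every neuron.

For such neurons, $\theta(x+r(u-\beta x))=(1-r\beta)\theta(x)$. Wherever $f=f(\nu,\cdot)$ is differentiable, it follows that
$$
\langle\nabla f(x),u-\beta x\rangle=-\beta f(x).
$$
Take $V(x)=y(x)u$. If $\nabla f(x)=\lambda V(x)$ at some $x\in\mathcal M$, with $\lambda>0$, then
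$$
\lambda(1+\beta^2)=-\beta\,y(x)f(x).
$$
This is impossible when $y(x)f(x)>0$. So (a) and (b) cannot both hold for $\varepsilon<1/2$. ∎

## C Proofs of the corollaries

*Proof of Corollary 1.* Choose Borel unit fields $e_T(x)\in\mathcal T_x$ and $e_N(x)\in\mathcal T_x^\perp$. The unit field $V_i=\alpha_ie_T+\sqrt{1-\alpha_i^2}\,e_N$ has fraction $\alpha_i$ in tangent space. Approximate $V_1$ within $\varepsilon/2$ by a Borel unit field $V$ with finitely many values, and put $W=V_2$. Apply Theorem 1 with $\varepsilon/2$. On the event in (b), the normalized gradient and the normalized SmoothGrad vector are within $\varepsilon$ of $V_1$ and $V_2$. The fraction in tangent space is $1$-Lipschitz on unit vectors. ∎

*Proof of Corollary 2.* Choose a point of $\mathcal M$ that is not an atom of $P$, and a small open ball $B$ around it with $P(\overline B)<\varepsilon/4$. Extend $V,W,y$ by constants. Apply Lemmas 4–6 with accuracy $\varepsilon/4$, with the manifold $\mathbb R^d$, and with $U=B$. Replace $E$ by $(E\cap\mathcal M)\setminus\overline B$, which has mass above $1-\varepsilon/2$. The argument of Sec. A.6 gives (a) and (b) for the distribution (4).

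The set $\mathcal M\cap B$ is infinite. Since $d\ge2$, the diffeomorphisms with compact support in $B$ act transitively on tuples of distinct points of $B$ of any fixed length. One of them therefore maps $|S|$ points of $\mathcal M\cap B$ onto $S$. The image of $\mathcal M$ contains $E\cup S$, and its tangent spaces on $E$ are unchanged.

For the second statement, start with a $k$-sphere that has been flattened on an open piece, and let $P$ be uniform on that piece, with any labels. Let $V$ be a fixed unit tangent vector on a subset of mass $p$, and a fixed unit normal vector elsewhere. Each of the two parts retains its mass within $E$, under (4), up to a loss of less than $\varepsilon$. ∎

*Proof of Corollary 3.* Each point of $S$ has mass $\varepsilon/(2|S|)$. By a union bound, the sample contains $S$ with the stated probability. The argument of Sec. A.6 then applies to the sample, which proves assertion 1.

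A finite network with unit parameter norm equals $f(\nu,\cdot)$ for the measure that puts mass $w_j^2+\|\theta_j\|^2$ at the normalization of each nonzero $(w_j,\theta_j)$. At the stated widths, $\nu_F$ is of this form. This proves assertion 2.

For assertion 3, every subsequence of $(\nu_l)$ has a further subsequence that converges weakly, and its limit $\nu$ satisfies (7). By Lemma 6, $\nu$ is supported on the points $(\varsigma_j,\pm\theta_j)/\sqrt2$ and defines $\lambda F$. For $x\in E$, the bounded map $(w,\theta)\mapsto w\,a\,\mathbf 1[\theta(x)>0]$ is continuous at these points, because $E$ misses every $H_j$. Its integrals therefore converge to $\lambda\nabla F(x)=\lambda V(x)$. ∎
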